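\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,amsthm,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{hypothesis}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bp}{\mathbf p}
\newcommand{\A}{\mathfrak A}
\newcommand{\W}{\mathcal W}
\newcommand{\K}{\mathcal K}
\newcommand{\Or}{\mathcal O}
\newcommand{\pr}{\operatorname{pr}}

\begin{document}

\title[The reachable sets of causal attention]{The reachable sets of causal attention with positive definite value matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tokens in deep transformers tend to collapse to a single cluster, and it has been suggested that this is caused by the architecture rather than by the weights. We determine exactly what the architecture imposes on a finite set of prompts in the differential equation model of auto-regressive attention on the sphere. There are three constraints: first tokens move by a normalized linear map, equality of prefixes up to sign is preserved, and so is constancy of a prefix. In dimension at least three, every target compatible with these constraints is reached exactly by one head with symmetric value matrices, for arbitrarily prescribed bounded and continuous query and key matrices, including zero. We then prove that, in dimension at least four and for prompts with a common first token, positive definite value matrices suffice, although the inverse of such a layer is no longer an admissible layer. Their condition number must, in general, be at least the number of tokens.
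\end{abstract}

\maketitle

\section{Introduction}

The tokens processed by a deep stack of attention layers tend to become alike~\cite{DCL}. A productive way of studying this collapse is to regard depth as time and tokens as interacting particles on a sphere~\cite{GLPR}. In auto-regressive models, where a token attends only to itself and its predecessors, collapse occurs for almost every prompt when the value matrix is the identity~\cite{KPR}.

Rodr\'iguez Abella, Silvestre and Tabuada~\cite{RST} studied this model with weights that vary with depth. Their auto-regressive results ask only that the query--key product $P(t)$ be bounded, and place the remaining assumptions on the value matrix $U(t)$. For one head and a symmetric $U(t)$ with a positive, isolated top eigenvalue, they bound the distance to consensus in terms of the speed of the top eigenvector. Their experiments with looped language models lead them to suggest that collapse comes from the structure of the transformer and not from its weights.

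This raises a question about their model: if $P(t)$ is imposed on us and the value matrix has to be symmetric, or even positive definite, what does the structure force the tokens to do? One might expect positivity to be a severe restriction. The identity makes tokens attract one another, and the matrix $-U$ that would undo a positive definite $U$ is not allowed. We show that, for prompts with a common first token, positivity does not change the set of reachable outputs at all.

\begin{table}[ht]
\caption{Assumptions under which every target allowed by Definition~\ref{def:equiv} is reached. In all cases there is one head and the tokens lie on $\Sn$.}
\label{table}
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Result} & Theorem~\ref{thm:sym} & Theorem~\ref{thm:pos} & Theorem~\ref{thm:tv}\\ \hline
$P(t)$, prescribed & Any constant & Any constant & Bounded, continuous\\ \hline
$U(t)$, chosen & Symmetric & Positive definite & Either, smooth\\ \hline
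\textbf{Sphere} & $n\ge2$ & $n\ge3$ & As in the chosen case\\ \hline
\textbf{Prompts} & Arbitrary & Common first token & As in the chosen case\\ \hline
\end{tabular}
\end{table}

\subsection*{Contributions of the paper}

The results are summarized in Table~\ref{table}. Theorem~\ref{thm:sym} gives a necessary and sufficient condition for finitely many prompts to be steered simultaneously to given targets. The number and lengths of the prompts are arbitrary, and neither the data nor $P$ is assumed to be generic. The condition is necessary for every multi-head model. Hence additional heads, adjustable queries and keys, and non-symmetric values do not enlarge the reachable set.

Theorem~\ref{thm:pos}, the main result, reaches the same targets with positive definite value matrices when the prompts begin with a common token. It does not follow from a Lie bracket computation, since the Chow--Rashevskii theorem uses each vector field with both signs. We obtain the missing sign from the triangular structure of causal attention. Theorem~\ref{thm:tv} transfers both results to a prescribed time-varying $P(t)$ and to finitely many discrete layers.

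Interpolation by deep networks has been treated as an ensemble control problem in~\cite{CLT,TG}, and for attention in~\cite{AL,GRR,MB}. We compare with these works after the theorems.

\subsection*{Notations and conventions}

For $x\in\R^{n+1}\setminus\{0\}$ we write $\pi(x)=x/|x|$ and $\Pi_x=\mathbb I-xx^\top/|x|^2$. The relations $U\succ0$ and $U\succeq0$ mean that $U$ is symmetric and positive definite or semidefinite, respectively. The flow of a vector field $X$ is $e^{tX}$. Given coordinates $x_0,\dots,x_\ell\in\R^n$ and an $\R^n$-valued map $F$, the vector field $F\partial_k$ is defined by $\dot x_k=F$ and $\dot x_j=0$ for $j\ne k$.

\section{Dynamics of transformers}

\subsection{Configuration space}

A \emph{prompt} is a point $y=(y_0,\dots,y_\ell)$ of $M_\ell=(\Sn)^{\ell+1}$; note that tokens are numbered from zero. Its \emph{prefixes} are $y_{\le i}=(y_0,\dots,y_i)$. A prompt is \emph{constant}, or at consensus, if all its tokens coincide. An \emph{ensemble} is a point:
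\[
\by=(y^1,\dots,y^N)\in M_{\ell_1}\times\dots\times M_{\ell_N},
\]
and its \emph{size} is $\ell_1+\dots+\ell_N$. It is \emph{rooted} if $y_0^1=\dots=y_0^N$, as happens when every prompt starts with a beginning-of-sequence token.

\subsection{Attention model}

For a square matrix $P$ and $j\le i$, let:
\[
\alpha_{ij}=\frac{\exp(y_i^\top Py_j)}{\sum_{k\le i}\exp(y_i^\top Py_k)},\qquad m_i(P,y)=\sum_{j\le i}\alpha_{ij}y_j .
\]
After absorbing a constant factor into the value matrices, the discrete and continuous auto-regressive models of~\cite{RST} with $h$ heads are:
\begin{align}
y_i(k+1)&=\pi\Big(y_i(k)+\sum_{\eta=1}^hU_\eta(k)\,m_i(P_\eta(k),y(k))\Big),\label{eq:disc}\\
\dot y_i&=\Pi_{y_i}\sum_{\eta=1}^hU_\eta(t)\,m_i(P_\eta(t),y).\label{eq:model}
\end{align}
They have no feed-forward layers, biases or positional encodings. The weights in~\eqref{eq:model} are piecewise continuous, and the same weights act on every prompt of an ensemble.

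\subsection{Constraints that hold for all weights}

\begin{definition}\label{def:equiv}
Two ensembles in $M_{\ell_1}\times\dots\times M_{\ell_N}$ are \emph{equivalent}, written $\by\sim\bz$, if:
\begin{enumerate}
\item[(E1)] there is a matrix $A$ with $\det A>0$ such that $z_0^\mu=\pi(Ay_0^\mu)$ for all $\mu$;
\item[(E2)] for all $\mu,\nu$, all $i\le\min(\ell_\mu,\ell_\nu)$ and each $s\in\{1,-1\}$, we have $y^\mu_{\le i}=s\,y^\nu_{\le i}$ if and only if $z^\mu_{\le i}=s\,z^\nu_{\le i}$;
\item[(E3)] for all $\mu$ and $i\le\ell_\mu$, the prefix $y^\mu_{\le i}$ is constant if and only if $z^\mu_{\le i}$ is.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:nec}
Every solution of~\eqref{eq:model} satisfies $\by(T)\sim\by(0)$.
\end{lemma}

\begin{proof}
The first token is $\pi(A(t)y_0(0))$, where $\dot A=\sum_\eta U_\eta A$ and $A(0)=\mathbb I$. This gives (E1). Each prefix obeys a closed equation that is invariant under $y\mapsto-y$. Its flow is therefore an odd bijection, which gives (E2). A constant prefix stays constant both forward and backward in time, which gives (E3).
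\end{proof}

We use two facts from geometric control. Let $\mathcal F$ be a family of complete analytic vector fields, and let $G$ be the group generated by their flows.
\begin{enumerate}
\item[(F1)] Each $G$-orbit is a connected immersed submanifold. Its tangent space at $q$ is spanned by the vectors $(g_*X)(q)$ with $g\in G$ and $X\in\mathcal F$. It also equals the evaluation at $q$ of the Lie algebra generated by $\mathcal F$ \cite[Theorem~5.1 and Corollary~5.17]{AS}.
\item[(F2)] If that Lie algebra has full rank at every point of an $m$-dimensional manifold, then for each $q$ there are $X_1,\dots,X_m\in\mathcal F$ such that $\tau\mapsto e^{\tau_mX_m}\cdots e^{\tau_1X_1}q$ is a local diffeomorphism at some $\tau^*\in(0,\infty)^m$ (Krener's theorem, \cite[Theorem~8.1 and its proof]{AS}).
\end{enumerate}

\section{Symmetric value matrix}

\begin{hypothesis}\label{hyp:sym}
We have $n\ge2$ and $h=1$. The matrix $P$ is time invariant and arbitrary, and $U(t)$ is symmetric and piecewise constant.
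\end{hypothesis}

Let $X_U$ be the vector field $\dot y_i=\Pi_{y_i}Um_i(P,y)$, which is analytic in $y$ and linear in $U$. Let $G$ be the group generated by the maps $e^{X_U}$ with $U$ symmetric. It acts on prompts of every length and on ensembles, and it commutes with truncating a prompt and with changing its sign. The set reachable from $\by$ is the orbit $G\by$.

We first show that every orbit approaches consensus, and then compute its tangent space there.

\subsection{Approaching consensus}

\begin{lemma}\label{lem:collapse}
For each ensemble $\by$ there is $v\in\Sn$ such that the closure of $G\by$ contains an ensemble all of whose prompts have the form $\pm(v,\dots,v)$.
\end{lemma}

\begin{proof}
The closure is compact and $G$-invariant. Choose in it an ensemble with the largest number of pairs $(\mu,i)$ for which $y^\mu_{\le i}$ is constant. Suppose that one of its prompts has $y_0=\dots=y_{i-1}=p\ne y_i$. If $y_i=-p$, then along $X_U$ we have at this point:
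\[
\dot y_0+\dot y_i=2(1-\alpha_{ii})\Pi_pUp.
\]
This is nonzero for a suitable symmetric $U$, so after a short motion we may assume $y_i\neq-p$. Along $X_{\mathbb I}$ the first $i$ tokens are at rest, and $b=p^\top y_i$ satisfies $\dot b=(1-\alpha_{ii})(1-b^2)$. Since $1-\alpha_{ii}$ is bounded away from zero, $y_i\to p$. Constant prefixes stay constant, so any limit point of the ensemble contradicts maximality.

Thus all prompts are constant. Take $v$ orthogonal to none of their tokens. Along $X_{vv^\top}$, a constant prompt at $p$ moves to $\pi(e^{tvv^\top}p)$, which tends to $\pm v$.
\end{proof}

\subsection{Coordinates near consensus}

Fix $v\in\Sn$ and $\ell\ge1$, identify $v^\perp$ with $\R^n$, and put $\theta_k=1/(k+1)$. Let $N_{ab}^c$ be the number of ordered pairs of subsets of a $c$-element set that have sizes $a$ and $b$ and cover the set. It is positive exactly when $\max(a,b)\le c\le a+b$. Counting pairs of subsets by their union gives:
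\begin{equation}\label{eq:binom}
\binom ia\binom ib=\sum_cN_{ab}^c\binom ic .
\end{equation}

\begin{lemma}\label{lem:chart}
There are analytic coordinates $x=(x_0,\dots,x_\ell)\in(\R^n)^{\ell+1}$, centered at $(v,\dots,v)$ and mapping a neighborhood $\mathcal B\subset M_\ell$ onto a ball about the origin, such that:
\begin{enumerate}
\item $x_k$ depends only on $y_{\le k}$, and $x_1=\dots=x_\ell=0$ only at constant prompts;
\item $X_{vv^\top}=-\sum_kx_k\partial_k$;
\item if $B$ is symmetric and $Bv=0$, the linear part of $X_B$ is $L_B=\sum_k\theta_k(Bx_k)\partial_k$;
\item if $w\in v^\perp$, the quadratic part of $X_{vw^\top+wv^\top}$ is:
\begin{equation}\label{eq:Q}
Q_w=\sum_{c=0}^\ell\sum_{a,b=0}^cN_{ab}^c\Big[\frac{1-\theta_c}4(x_a^\top x_b)\,w-\frac{1+\theta_a}2(w^\top x_a)\,x_b\Big]\partial_c .
\end{equation}
\end{enumerate}
In particular, $L_B$ and $Q_w$ do not depend on $P$.
\end{lemma}

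\begin{proof}
Write $y_i=\pi(v+u_i)$ with $u_i\in v^\perp$. For $U=\lambda vv^\top+vw^\top+wv^\top+B$, differentiating $v+u_i=y_i/(v^\top y_i)$ gives:
\begin{equation}\label{eq:u}
\dot u_i=\sum_{j\le i}\gamma_{ij}\big(w+Bu_j-(\lambda+w^\top u_j)u_i\big),\qquad
\gamma_{ij}=\alpha_{ij}\sqrt{\frac{1+|u_i|^2}{1+|u_j|^2}} .
\end{equation}
Denote running means by $\overline f_i=\theta_i\sum_{j\le i}f_j$. Since $\sum_j\alpha_{ij}=1$ and $\alpha_{ij}=\theta_i+O(|u|)$, we have:
\[
\sum_{j\le i}\gamma_{ij}=1+2q_i(u)+O(|u|^3),\qquad q_i(u)=\tfrac14\Big(|u_i|^2-\overline{|u|^2}_i\Big).
\]
Thus $E=X_{vv^\top}$ reads $\dot u_i=-u_i-2q_iu_i+O(|u|^4)$.

By Poincar\'e's theorem \cite[\S24]{Ar}, an analytic vector field with linear part $-\mathbb I$ at an equilibrium becomes $\dot\xi=-\xi$ in analytic coordinates $\xi=u+O(|u|^2)$. Comparing the terms of degrees two and three in this equation yields:
\[
\xi_i=u_i-q_i(u)u_i+O(|u|^4).
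\]
Moreover, $\xi=\lim_{t\to\infty}e^t\,u\circ e^{tE}$, so $\xi_i$ depends only on $y_{\le i}$. On constant prompts $E$ is exactly $\dot u=-u$, so there $\xi=u$. By injectivity, near the origin $\xi$ is constant only if the prompt is.

In these coordinates, the linear part of $X_B$ is $\dot\xi_i=B\overline\xi_i$. For $U=vw^\top+wv^\top$, equation~\eqref{eq:u} gives:
\[
\dot u_i=w+2q_iw-(w^\top\overline u_i)u_i+O(|u|^3),\qquad
\dot q_i=\tfrac12w^\top(u_i-\overline u_i)+O(|u|^3),
\]
and therefore:
\begin{equation}\label{eq:xi}
\dot\xi_i=w+q_i(\xi)w-\tfrac12\big(w^\top(\xi_i+\overline\xi_i)\big)\xi_i+O(|\xi|^3).
\end{equation}

Finally, define $x$ by the triangular change of variables $\xi_i=\sum_{k\le i}\binom ikx_k$. The identity $\theta_i\sum_{j\le i}\binom jk=\theta_k\binom ik$ shows that taking running means multiplies the $k$-th coefficient by $\theta_k$. This is the classical diagonalization of the Ces\`aro matrix \cite[Chapter~XI]{Ha}. It gives (3) and, together with~\eqref{eq:binom} and~\eqref{eq:xi}, it gives (4). We take for $\mathcal B$ a sufficiently small coordinate ball.
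\end{proof}

\subsection{Directions tangent to the orbits}

Let $\A$ be the space of smooth vector fields $Y$ on $\mathcal B$ such that, for every $N$ and every $\by\in\mathcal B^N$, the vector $(Y(y^1),\dots,Y(y^N))$ is tangent to $G\by$.

\begin{lemma}\label{lem:graded}
The space $\A$ is a Lie algebra that contains every $L_B$ and every $Q_w$.
\end{lemma}

\begin{proof}
Tangency to an immersed submanifold is preserved by brackets, so $\A$ is a Lie algebra. It contains $X_U$ for each symmetric $U$, and it contains every smooth pointwise limit of its elements. Pulling $Y\in\A$ back by $e^{tX_{vv^\top}}\in G$ shows that $x\mapsto Y(sx)$ belongs to $\A$ for $0<s\le1$. The homogeneous Taylor components of $Y$ satisfy:
\[
Y^{(k)}(x)=\lim_{s\to0}s^{-k}\Big(Y(sx)-\sum_{j<k}s^jY^{(j)}(x)\Big),
\]
so they belong to $\A$ by induction on $k$.
\end{proof}

The next lemma lets us move the last token independently in different prompts. Its first step is the Vandermonde argument of ensemble control~\cite{LK}. Generating polynomial vector fields from those of low degree is also a known device; see~\cite{CLT}.

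\begin{lemma}\label{lem:key}
Let $\sigma(x)=\sum_{k=1}^\ell|x_k|^{2\ell}$. Then $\sigma F\partial_\ell\in\A$ for every polynomial map $F:(\R^n)^{\ell+1}\to\R^n$.
\end{lemma}

\begin{proof}
Let $\W_m$ be the space of fields $F(x_\ell)\partial_\ell$ with $F$ a homogeneous polynomial map of degree $m$. Let $\mathfrak s\subset\W_1$ consist of the traceless ones, and let $R$ be the ring of polynomials in $x_0,\dots,x_{\ell-1}$. For $m\ge1$, the $SL_n$-module $\W_m$ is the sum of two non-isomorphic irreducible modules: the divergence-free fields and the radial fields $f(x_\ell)x_\ell\partial_\ell$ \cite[\S15.3]{FH}. Both are nontrivial when $m\geq2$.

\emph{Step 1: linear fields.} Let $e_p,e_q$ be distinct basis vectors of $\R^n$, and put $B=e_pe_p^\top$ and $C=e_pe_q^\top+e_qe_p^\top$. Since $[B,[B,C]]=C$, we have:
\[
\operatorname{ad}_{L_B}^{2j}L_C=\sum_k\theta_k^{2j+1}(Cx_k)\partial_k\in\A,\qquad j\ge0.
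\]
The $\theta_k$ are positive and distinct, so $(Cx_k)\partial_k\in\A$ for each $k$. One more bracket with $L_B$ replaces $C$ by $e_pe_q^\top-e_qe_p^\top$. These matrices generate $\mathfrak{sl}_n$, so $(Ax_k)\partial_k\in\A$ for every traceless $A$ and every $k$. Consequently, the homogeneous polynomial fields of a given degree in $\A$ form a module over $(SL_n)^{\ell+1}$, with one factor acting on each $x_k$.

\emph{Step 2: quadratic fields.} For $a\le b\le c$, let $\mathcal Q_{ab}^c$ be the space of fields along $\partial_c$ that are bilinear in $(x_a,x_b)$, or quadratic in $x_a$ if $a=b$. The table lists their irreducible summands, with the dimensions of the nontrivial tensor factors.
\[
\begin{array}{l|l|l}
\text{indices}&\text{summand}&\text{dimensions}\\ \hline
a<b<c&\text{the whole space}&n,\ n,\ n\text{ at }a,b,c\\
a=b<c&\text{the whole space}&n(n+1)/2,\ n\text{ at }a,c\\
a<b=c&\text{traceless in }x_c&n,\ n^2-1\text{ at }a,c\\
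a=b=c&\text{divergence-free}&n^2(n+1)/2-n\text{ at }c\\
a\le b=c&\{(w^\top x_a)x_c\partial_c\mid w\in\R^n\}&n\text{ at }a
\end{array}
\]
Since $n\geq2$, the only isomorphisms are between summands in the last row with the same $a$, and for $a=\ell$ there is just one such summand. By complete reducibility, $\A$ contains every summand of multiplicity one in which some $Q_w$ has a nonzero component. We take $|w|=1$ and read off three cases from~\eqref{eq:Q}.
\begin{enumerate}
\item[(i)] Let $a\le b<c\le a+b$. At $x_a=x_b=w$, each term of $Q_w$ in $\mathcal Q_{ab}^c$ is a negative multiple of $w\partial_c$. Hence $\mathcal Q_{ab}^c\subset\A$.
\item[(ii)] Let $a<b=c=\ell$. At $x_a=w$, the component of $Q_w$ acts on $x_\ell$ by the matrix $-N_{a\ell}^\ell\big(\theta_\ell ww^\top+\frac{1+\theta_a}2\mathbb I\big)$, which is not scalar. Hence $f\mathfrak s\subset\A$ for every linear $f\in R$.
\item[(iii)] The component in $\mathcal Q_{\ell\ell}^\ell=\W_2$ is:
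\[
\Big(\frac{1-\theta_\ell}4|x_\ell|^2w-\frac{1+\theta_\ell}2(w^\top x_\ell)x_\ell\Big)\partial_\ell.
\]
It is not radial, because $\theta_\ell<1$. Its divergence is $\frac12\big(1-\theta_\ell-(n+1)(1+\theta_\ell)\big)w^\top x_\ell$, which is not identically zero. Hence $\W_2\subset\A$.
\end{enumerate}

\emph{Step 3: higher degrees.} Let $r,s$ be two components of $x_\ell$, and let $m\ge2$. Then:
\[
[s^2\partial_r,\,rs^{m-1}\partial_r]=s^{m+1}\partial_r,\qquad
[s^2\partial_s,\,rs^{m-1}\partial_r]=(m-1)rs^m\partial_r .
\]
The first field is divergence-free and the second is not, so the submodule $[\W_2,\W_m]$ is all of $\W_{m+1}$. Thus $\W_m\subset\A$ for all $m\ge2$.

For $f\in R$ and fields $Y,Z$ along $\partial_\ell$ we have $[fY,Z]=f[Y,Z]$. From (ii) and $[\mathfrak s,\mathfrak s]=\mathfrak s$ we get $R\mathfrak s\subset\A$. From $[\mathfrak s,\W_m]=\W_m$ we then get $R\W_m\subset\A$ for $m\ge2$. In particular, $|x_\ell|^{2\ell}F\partial_\ell\in\A$.

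\emph{Step 4: the other terms of $\sigma$.} Fix $1\le k<\ell$. We claim that $f(x_k)e\,\partial_c\in\A$ whenever $k<c\le\ell$, $e\in\R^n$, and $f$ is a monomial of degree $c-k+1$. For $c=k+1$ this is (i) with $a=b=k$. For larger $c$ it follows by induction, using (i) with $a=k$ and $b=c-1$, from:
\[
\big[f(x_k)e_1\partial_{c-1},\ (e_p^\top x_k)(e_1^\top x_{c-1})e\,\partial_c\big]=f(x_k)(e_p^\top x_k)e\,\partial_c .
\]
Taking $c=\ell$ and bracketing with $R\mathfrak s$ gives $|x_k|^{2\ell}R\W_0\subset\A$. Since $[\W_0,\W_2]=\W_1$, we also have $|x_k|^{2\ell}R\W_1\subset\A$. The remaining degrees are covered by Step~3, so $|x_k|^{2\ell}F\partial_\ell\in\A$.
\end{proof}

\subsection{Reachability analysis}

\begin{theorem}\label{thm:sym}
Under Hypothesis~\ref{hyp:sym}, an ensemble $\by$ can be steered to $\bz$ if and only if $\by\sim\bz$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{lem:nec}. We prove sufficiency by induction on the size. In size zero every prompt is one token, and $e^{X_U}y=\pi(e^Uy)$. Symmetric matrices generate the Lie algebra of all matrices, so their exponentials generate all matrices of positive determinant. The claim follows from (E1).

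For positive size, let $y^1$ be a longest prompt, put $\ell=\ell_1$, and let $\pr$ be the map that deletes its last token from the ensemble. By induction and Lemma~\ref{lem:nec} we may assume $\pr\by=\pr\bz$. If $y^1$ is constant, or equals $\pm y^\nu$ for some $\nu\ne1$, then (E3) or (E2) forces $\by=\bz$.

Otherwise, let $\Phi$ be the set of ensembles equivalent to $\by$ with the same image under $\pr$. They are obtained by replacing $y^1_\ell$ with any token that creates neither of these coincidences. Hence $\Phi$ is a copy of $\Sn$ minus a finite set, and it is connected because $n\ge2$. It suffices to show that each orbit $\Or$ that meets $\Phi$ does so in an open set.

By Lemma~\ref{lem:collapse}, there are $v\in\Sn$ and $\bp\in\Or$ such that, after changing the signs of some prompts and padding the shorter ones with tokens close to $v$, all prompts of $\bp$ lie in $\mathcal B$. We choose the padding so that no other prompt equals $p^1$. As $p^1$ is not constant, $\sigma(p^1)>0$. There is a polynomial map $F$ that takes any prescribed value at $p^1$ and vanishes at the other prompts. By Lemma~\ref{lem:chart}(1), the fields along $\partial_\ell$ are those that move only the last token. Lemma~\ref{lem:key} and (F1) therefore show that $T_\bp\Or$ contains the whole $n$-dimensional kernel of $T_\bp\pr$.

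The map $\pr|_\Or$ is equivariant, so it has constant rank. Its level sets are thus $n$-dimensional manifolds, injectively immersed in the fibers $\Sn$ of $\pr$. They are open in those fibers, as required.
\end{proof}

\begin{remark}[The orbits are embedded]\label{rem:emb}
Each equivalence class is semialgebraic, so it is an embedded submanifold near at least one of its points. By Theorem~\ref{thm:sym}, $G$ acts transitively on the class by ambient diffeomorphisms. Hence every orbit is an embedded submanifold.
\end{remark}

\begin{remark}[Closest results available in the literature]
Geshkovski, Rigollet and Ruiz-Balet~\cite{GRR} match ensembles of measures on the sphere using full attention together with a perceptron. They already use clustering as a step in a control strategy. Agrachev and Letrouit~\cite{AL} prove ensemble controllability for generic permutation-equivariant vector fields, which need not be attention layers. Marcotte and Bruna~\cite{MB} obtain universal interpolation for residual self-attention from Lie rank criteria on a Euclidean state space, so interpolation by attention alone is not new here. Theorem~\ref{thm:sym} identifies all orbits of the normalized causal model, including the degenerate ones, for every prescribed $P$. This covers $P=0$, where attention without normalization is linear and cannot interpolate.
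\end{remark}

\section{Positive definite value matrix}

\begin{hypothesis}\label{hyp:pos}
We have $n\ge3$ and $h=1$. The matrix $P$ is time invariant and arbitrary, and $U(t)\succ0$ is piecewise constant.
\end{hypothesis}

Let $S\subset G$ be the semigroup of nonempty products of maps $e^{X_U}$ with $U\succ0$. We work backward from the target. The first lemma says that, in backward time, a rank-one value matrix acts in the limit as the same linear projection on every token.

\begin{lemma}\label{lem:proj}
Let $\omega\in\Sn$, and let $y$ be a prompt with no token equal to $\pm\omega$. Along $-X_{\omega\omega^\top}$, each token $y_i$ converges to $\pi(\Pi_\omega y_i)$.
\end{lemma}

\begin{proof}
Put $b_i=\omega^\top y_i$ and $r_i=\sum_{j\le i}\alpha_{ij}b_j$, so that $\dot y_i=-r_i(\omega-b_iy_i)$. Then $\frac d{dt}\Pi_\omega y_i=r_ib_i\,\Pi_\omega y_i$, so $\Pi_\omega y_i$ never vanishes and keeps its direction. Since $\dot b_i=-r_i(1-b_i^2)$, the variable $\zeta_i=\operatorname{artanh}b_i$ satisfies:
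\[
\dot\zeta_i=-\alpha_{ii}\tanh\zeta_i-\sum_{j<i}\alpha_{ij}b_j .
\]
Suppose that $b_j\to0$ for $j<i$, and fix $\varepsilon>0$. As $\alpha_{ii}$ is bounded away from zero, at all large times $|\zeta_i|$ decreases at a rate bounded away from zero whenever $|\zeta_i|\ge\varepsilon$. Hence $b_i\to0$, and the result follows by induction on $i$.
\end{proof}

A product of orthogonal projections can be a multiple of an oblique projection. The next lemma uses this to reverse the sign of a value matrix within a hyperplane.

\begin{lemma}\label{lem:reverse}
Let $\K$ be a closed set of ensembles with $e^{-X_U}\K\subset\K$ for every $U\succeq0$. Let $H=w^\perp$ with $w\in\Sn$, and let $\K_H$ consist of the ensembles in $\K$ whose tokens all lie in $H$. Then $e^{X_U}\K_H\subset\K_H$ for every symmetric $U$ with $Uw=0$.
\end{lemma}

\begin{proof}
Such a $U$ is a linear combination of matrices $ee^\top$ with $e\in H$ a unit vector, and the corresponding flows keep tokens in $H$. By the Lie--Trotter formula, it suffices to prove invariance under $e^{tX_{ee^\top}}$ for all real $t$. For $t\le0$ this is the assumption.

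Complete $e=e_1$ to an orthonormal basis $e_1,\dots,e_n$ of $H$, and define:
\[
L=(\Pi_w\Pi_{w+e_n})\cdots(\Pi_w\Pi_{w+e_1}).
\]
On $H$, the factor $\Pi_w\Pi_{w+e_k}$ equals $\mathbb I-\frac12e_ke_k^\top$. Thus $L=\frac12\mathbb I$ on $H$, while $L(w+e)=0$. In particular:
\[
2L\omega=-e\qquad\text{for }\ \omega=2w+e=2(w+e)-e .
\]
Let $\Lambda$ apply $y\mapsto\pi(Ly)$ to every token. By Lemma~\ref{lem:proj}, used $2n$ times, $\Lambda$ sends each ensemble of $\K$ with no token in $\ker L$ into $\K_H$.

For small $\tau\ge0$, the maps $F_\tau=\Lambda\circ e^{-\tau X_{\omega\omega^\top}}$ form a smooth family of self-maps of the compact manifold of ensembles with tokens in $H$. They preserve $\K_H$, and $F_0$ is the identity. On this manifold $m_i\in H$, so $\omega^\top m_i=e^\top m_i$, and the derivative of $y\mapsto\pi(Ly)$ at $y_i$ is $2\Pi_{y_i}L$. Therefore:
\[
\frac d{d\tau}\Big|_{\tau=0}(F_\tau y)_i=-(e^\top m_i)\,2\Pi_{y_i}L\big(\omega-(\omega^\top y_i)y_i\big)=\Pi_{y_i}ee^\top m_i .
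\]
So $F_\tau$ is a consistent one-step scheme for $+X_{ee^\top}$, and $(F_{t/k})^k\to e^{tX_{ee^\top}}$ as $k\to\infty$ for every $t\ge0$. Since $\K_H$ is closed, it is invariant under this flow.
\end{proof}

Lemma~\ref{lem:reverse} needs one direction unused by the tokens, whereas a large ensemble will usually span the whole space. We free that direction by induction, adding one token at a time.

\begin{theorem}\label{thm:pos}
Under Hypothesis~\ref{hyp:pos}, a rooted ensemble $\by$ can be steered to $\bz$ if and only if $\by\sim\bz$. That is, $S\by=G\by$.
\end{theorem}

\begin{proof}
We begin with an observation. Between rooted ensembles, (E1) always holds and the sign $s=-1$ never occurs in (E2). Hence, replacing the tokens of a rooted ensemble by their images under any injective map from its set of tokens to $\Sn$ produces an equivalent ensemble.

We argue by induction on the size. In size zero we have $X_{U+\lambda\mathbb I}=X_U$ for all $\lambda$, so $S\by=G\by$. For positive size, let $\Or=G\by$ and fix $\bz\in\Or$.

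\emph{Step 1: forward from $\by$.} Positive definite matrices span the symmetric ones. By (F1) and (F2), the interior $\mathcal R$ of $S\by$ in $\Or$ is nonempty. It is $S$-invariant, since $S$ acts by diffeomorphisms of $\Or$.

Take an ensemble in $\mathcal R$ and delete the last token of a longest prompt. By the observation, the shorter ensemble is equivalent to one whose tokens lie on a great circle. By the induction hypothesis, some element of $S$ takes it there. Applying this element to the full ensemble gives $\bp\in\mathcal R$ whose tokens span a space of dimension at most three. Since $n\ge3$, they lie in a hyperplane $H=w^\perp$.

\emph{Step 2: backward from $\bz$.} Let $\K$ be the closure of $\{g^{-1}\bz\mid g\in S\}$ in the space of all ensembles. It contains $\bz$ and is invariant under $e^{-X_U}$ for $U\succ0$, hence by continuity for $U\succeq0$.

Choose $\omega\in\Sn$ with $\omega^\top w\neq0$ and outside the span of every pair of tokens of $\bz$. Then $\pi\circ\Pi_\omega$ is defined and injective on those tokens. Since $w\notin\omega^\perp$, the map $\pi\circ\Pi_w$ is defined and injective on $\Sn\cap\omega^\perp$. By Lemma~\ref{lem:proj} and the observation, applying these two maps to $\bz$ gives an ensemble $\bz'\in\K_H$ with $\bz'\sim\bz\sim\bp$.

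\emph{Step 3: the two sets meet.} For symmetric $U$ with $Uw=0$, the fields $X_U$ restrict to the model on the sphere $\Sn\cap H$, with $P$ replaced by its compression to $H$. This sphere has dimension $n-1\ge2$, and the rooted ensembles $\bz'$ and $\bp$ are equivalent on it. By Theorem~\ref{thm:sym}, a product of the flows of these fields takes $\bz'$ to $\bp$. Lemma~\ref{lem:reverse} gives $\bp\in\K$.

By Remark~\ref{rem:emb}, $\mathcal R$ is a neighborhood of $\bp$ in the subspace topology of $\Or$. It therefore contains $g^{-1}\bz$ for some $g\in S$, and so $\bz\in g\mathcal R\subset S\by$.
\end{proof}

\begin{remark}[The condition number must grow with the context]\label{rem:cond}
The theorem is false if the condition number of $U(t)$ is bounded by some $\kappa<\ell+1$ and prompts with $\ell+1$ tokens are allowed. Consider a prompt with $y_0=\dots=y_{\ell-1}$, and put $d=y_\ell-y_0$. Then:
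\[
m_\ell=y_0+\alpha_{\ell\ell}d,\qquad \Pi_{y_0}y_\ell=d+\tfrac12|d|^2y_0,\qquad \Pi_{y_\ell}y_0=-d+\tfrac12|d|^2y_\ell .
\]
Differentiating $\frac12|d|^2=1-y_0^\top y_\ell$ and using $\alpha_{\ell\ell}=\theta_\ell+O(|d|)$, we get:
\[
\frac12\frac{d}{dt}|d|^2=\theta_\ell\,d^\top Ud-|d|^2y_0^\top Uy_0+O(\|U\||d|^3)
\le\lambda_{\min}(U)\Big(\frac\kappa{\ell+1}-1+C|d|\Big)|d|^2,
\]
where $C$ depends only on $P,n,\ell$ and $\kappa$. A small nonzero $|d|$ can therefore never increase, although all such prompts with $d\ne0$ are equivalent.
\end{remark}

\begin{remark}[Closest results available in the literature]
Yi~\cite{Yi} constructs stable non-consensus equilibria of causal attention with a constant positive definite value matrix by designing $P$. In Theorem~\ref{thm:pos}, $P$ is given and the targets are arbitrary. Enlarging a control system without changing the closure of its reachable sets goes back to Jurdjevic and Kupka~\cite{JK}, and Lemma~\ref{lem:reverse} is an enlargement of this kind, valid on a hyperplane. We know of no earlier interpolation theorem for attention alone in which all value matrices are positive definite.
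\end{remark}

\section{Time-varying query and key matrices}

We now return to the setting of~\cite{RST}, in which $P$ varies with depth.

\begin{hypothesis}\label{hyp:tv}
We have $n\ge2$ and $h=1$. The matrix $P(t)$, $t\ge0$, is prescribed, bounded and continuous. In the discrete model, $P(k)$ is a prescribed bounded sequence.
\end{hypothesis}

\begin{theorem}\label{thm:tv}
Let Hypothesis~\ref{hyp:tv} hold and let $\by\sim\bz$. Then there are $T>0$ and a smooth symmetric $U(t)$ with $\|U(t)\|\le1$ such that~\eqref{eq:model} takes $\by$ exactly to $\bz$ at time $T$. If $n\ge3$ and $\by$ is rooted, we can also require $U(t)\succ0$ on $[0,T]$. Both statements hold for~\eqref{eq:disc}, with finitely many layers.
\end{theorem}

\begin{proof}
There is a matrix $P^*$ such that $I_\varepsilon=\{t>0\mid\|P(t)-P^*\|<\varepsilon\}$ has infinite measure for every $\varepsilon>0$. Otherwise, finitely many balls with preimages of finite measure would cover the bounded range of $P$.

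Consider the fields $X_U$ defined by $P^*$. Let $\Or$ be the class of $\by$, and let $m=\dim\Or$. Applying (F2) to the fields with $U\succ0$, and then Theorem~\ref{thm:sym}, we obtain a map:
\[
\Psi(\tau_1,\dots,\tau_m)=e^{\tau_rX_{U_r}}\cdots e^{\tau_1X_{U_1}}\by,\qquad \tau_{m+1}=\dots=\tau_r=1,
\]
that is a local diffeomorphism into $\Or$ at some $\tau^*\in(0,\infty)^m$ with $\Psi(\tau^*)=\bz$. If $n\geq3$ and $\by$ is rooted, Theorem~\ref{thm:pos} lets us take all $U_j\succ0$. Let $D\subset(0,\infty)^m$ be a closed ball about $\tau^*$ such that $\Psi$ is a diffeomorphism on a neighborhood of $D$.

Since $I_\varepsilon$ is open and has infinite measure, there are smooth functions $0\le\phi_j\le\varepsilon$, $1\le j\le r$, of integral one, whose supports are compact subsets of $I_\varepsilon$, each to the left of the next. Let $T$ lie beyond these supports, and set:
\[
U_\tau(t)=\frac{\varepsilon}{1+T}\mathbb I+\sum_{j=1}^r\tau_j\phi_j(t)U_j .
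\]
For small $\varepsilon$, this matrix satisfies the required norm and sign conditions. Let $\Psi_\varepsilon(\tau)$ be the ensemble that it produces at time $T$ with the prescribed $P(t)$. The map $\Psi_\varepsilon$ is continuous, and it takes values in $\Or$ by Lemma~\ref{lem:nec}.

Replacing $P(t)$ by $P^*$ and dropping the first term of $U_\tau$ gives the endpoint $\Psi(\tau)$. This changes the vector field by a term whose norm has integral $O(\varepsilon)$, and $\int_0^T\|U_\tau\|\,dt$ is bounded as $\varepsilon\to0$. By Gr\"onwall's inequality, $\Psi_\varepsilon\to\Psi$ uniformly on $D$. By Remark~\ref{rem:emb}, for small $\varepsilon$ the map:
\[
\tau\mapsto\tau^*+\tau-\Psi^{-1}(\Psi_\varepsilon(\tau))
\]
is defined, is continuous, and sends $D$ into itself. Brouwer's theorem provides a fixed point, at which $\Psi_\varepsilon(\tau)=\bz$.

For~\eqref{eq:disc}, let $P^*$ be an accumulation point of $P(k)$. Replace the $j$-th factor of $\Psi$ by $K$ layers with value matrix $\tau_jU_j/K$, placed in order at indices where $\|P(k)-P^*\|<1/K$. Give all intervening layers the value matrix $\delta\mathbb I$, with $\delta>0$ so small that these coefficients sum to at most $1/K$. The resulting endpoint maps converge uniformly to $\Psi$ as $K\to\infty$, again by Gr\"onwall's inequality. For large $K$, each layer is $C^1$-close to the identity on every $M_i$ with $i\le\max_\mu\ell_\mu$, hence a diffeomorphism. It is odd, and it acts on first tokens and on constant prefixes by $y\mapsto\pi((\mathbb I+U)y)$ with $\det(\mathbb I+U)>0$. It therefore preserves $\Or$, and the same fixed point argument applies.
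\end{proof}

\section{Examples and limitations}

\subsection{Looped models}

Let $n\geq3$ and let $P$ be constant. Apply Theorem~\ref{thm:pos} to any rooted ensemble with $\bz=\by$, and repeat the resulting weights periodically, as in the experiments of~\cite{RST}. The eigenvalues of $U(t)$ then lie in a compact subset of $(0,\infty)$, yet every prompt of the ensemble is restored exactly after each pass. We make no claim about the stability of these periodic solutions.

\subsection{Arbitrary functions of words}

Embed a finite vocabulary injectively in $\mathbb S^3\setminus\{v\}$, and start every prompt with $v$. Let $f$ be an injective map from the nonempty words of length at most $\ell$ to $\mathbb S^3\setminus\{v\}$. Keeping $v$ in the first position, and replacing each later token by the value of $f$ on the word ending there, gives an equivalent ensemble. By Theorem~\ref{thm:tv}, $f$ is computed exactly by finitely many layers of width four, with $P=0$ and positive definite value matrices. Any map from these words to $\mathbb S^3$ is arbitrarily close to such an $f$.

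\subsection{Role of the assumptions}

Theorem~\ref{thm:sym} fails for $n=1$, because three second tokens that follow a common first token keep their cyclic order.

The mask also matters. With full attention and $P=0$, all tokens of a prompt obey $\dot y_i=\Pi_{y_i}f(t)$ for one vector $f(t)$. Then $\frac d{dt}\log|y_i-y_j|^2=-f^\top(y_i+y_j)$, so the cross-ratio:
\[
\frac{|y_0-y_1|\,|y_2-y_3|}{|y_0-y_2|\,|y_1-y_3|}
\]
of four distinct tokens is conserved by every choice of value matrices.

We do not know whether Theorem~\ref{thm:pos} holds for $n=2$ or for all ensembles that are not rooted, and the proofs give no upper bound on the depth. The theorems assert that suitable weights exist, so they are consistent with the collapse observed in~\cite{RST} for trained and random weights. They show that an explanation of those observations has to use more about the value matrices than symmetry, boundedness and positivity.

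\end{document}
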